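# Sharp limits of decomposition pursuit with convex inner solvers for Gaussian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear inverse problem, sparse solution, general decomposition pursuit, convex penalty, phase transition, lower bound

## Abstract

General decomposition pursuit (GDP) splits a sparse linear inverse problem into $p$ column blocks and passes each block to an inner solver. In experiments it recovers signals that the same solver misses on the whole matrix. We determine how large this gain can be for convex solvers. Consider an $m\times n$ Gaussian matrix, a fixed number $p$ of equal blocks, and a random support of size $K$, where $K\to\infty$ and $K=o(n)$. Here $\ell_1$-minimization needs about $2K\ln(n/K)$ observations. We prove that GDP with any exactly minimized symmetric convex penalty can reduce this number by at most the factor $p+1$, whatever the amplitudes, initial point and number of iterations. For $K=n^{o(1)}$ this factor is attained by $\ell_1$-minimization as inner solver, with the standard parameter choice and a zero initial point, on noiseless signals with $p+1$ widely separated magnitudes. If the iterates with this solver must converge to the signal, and not merely reach it, the best factor is $p$. We also obtain the constants for unequal blocks, and show that no matrix satisfies the restricted isometry condition in the published convergence theorem for GDP.

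## 1. Introduction

Let $x^*\in\mathbb R^n$ be an unknown signal with $K$ nonzero entries, observed through

$$y=Ax^*,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $m<n$. To solve large instances of this linear inverse problem, Zhao, Sun, Liu and Yu [18] introduced *general decomposition pursuit* (GDP). It divides the columns into $p$ blocks, applies an inner solver to each block, and merges the answers with the largest entries of a gradient.

In their Gaussian experiments, GDP with $\ell_1$-minimization as inner solver is reliable up to $K=225$, whereas $\ell_1$-minimization alone is reliable up to $K=175$ [18, section 5.1.1]. Thus splitting a convex program can make it more powerful. We ask by how much. Three lines of earlier work bear on this question.

**Convex programs on the whole matrix.** For Gaussian matrices, $\ell_1$-minimization has a sharp threshold, which is asymptotic to $2K\ln(n/K)$ when $K=o(n)$ [1, 5, 7]. Celentano and Montanari [4] proved barriers for general symmetric convex penalties. These results concern one program whose right-hand side is the observation. In GDP, each right-hand side depends on the entire preceding computation.

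**Limits of variable selection.** Beyond the $\ell_1$ threshold, the LASSO misses a positive fraction of the true variables [15], and most large supports cannot be selected for any right-hand side [14]. The sorted $\ell_1$ penalty escapes the first limit by selecting many variables [3]. These results, obtained for proportional dimensions, are the closest predecessors of our lower bound.

**Decomposition and multistage methods.** The domain decomposition methods in [11] converge to a minimizer of a global convex functional, so they inherit its recovery properties. Greedy methods are known to benefit from decaying amplitudes [6, 10], an idea that our examples also use. The only published convergence guarantee for GDP that we know is [18, theorem 4.5]. Its hypothesis is never satisfied (proposition 3.2), so it cannot explain the observed gain.

We prove three main results for Gaussian matrices, random supports and fixed $p$. Let $\theta_1,\dots,\theta_p>0$ be the relative block sizes, and let about $\gamma K$ indices be taken from the gradient. The experiments in [18] use $\gamma=1$. Define

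$$\Phi(\alpha)=\sum_{i=1}^p\min\{\alpha,\theta_i\}+\min\{\alpha,\gamma\},\qquad \alpha^*=\min\{\alpha:\Phi(\alpha)\geqslant1\}.\tag{1.2}$$

Always $\alpha^*\geqslant1/(p+1)$, with equality for equal blocks and $\gamma=1$.

First, for $K=o(n)$, GDP with any symmetric convex inner solver needs at least $(2\alpha^*-o(1))K\ln(n/K)$ observations (theorem 4.3).

Second, with $\ell_1$-minimization as inner solver and $\gamma>0$, the threshold for *convergence* is $\max_i\theta_i$ times the $\ell_1$ threshold. Below it convergence fails for all magnitudes, and above it convergence holds for rapidly decaying ones (theorem 4.6). This result also covers proportional dimensions with $4K\leqslant m$ and at least $2m$ columns per block.

Third, for $K=n^{o(1)}$ and $\gamma>0$, the constant $\alpha^*$ is exact. Above it, GDP with $\ell_1$-minimization, started at zero, *reaches* explicit signals in a bounded number of iterations (theorem 4.9 and corollary 4.10). The main difficulty is that the false indices selected by GDP depend on the matrix, and there are too many possible selections for a direct union bound.

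## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $a_j$ for the $j$th column of $A$, and $u(j)$ for the $j$th entry of $u$. For an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere, $A_J$ is the column submatrix, and $P_J$ is the orthogonal projection onto its range. Vectors defined on a block are extended by zeros. The *fit on $J$* is the minimizer of $\|y-Au\|$ over vectors supported in $J$.

The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, with ties resolved in favour of smaller indices. We put $\mathcal L_s(u)=\operatorname{supp}\mathcal H_s(u)$, so an index with a zero entry is never selected.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. For random quantities, $o(\cdot)$ is meant in probability. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

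**Assumption 2.1.** The entries of $A$ are independent $\mathcal N(0,1/m)$ variables. The number $p\geqslant2$ is fixed, and the consecutive blocks $I_1,\dots,I_p$ have sizes $n_i$ with $n_i/n\to\theta_i>0$. The support $S$ is a uniformly random $K$-subset, independent of $A$, and $K\to\infty$. With $L=\ln(n/K)$,

$$cKL\leqslant m\leqslant CKL,\qquad 4K\leqslant m\leqslant\tfrac12\min_i n_i.$$

This assumption is in force except in proposition 3.2. It gives $|S\cap I_i|=(\theta_i+o(1))K$. We speak of the *sparse regime* when, in addition,

$$L\to\infty,\qquad m/(2KL)\to\alpha\in(0,\infty).\tag{2.1}$$

For a standard normal variable $g$, let

$$\psi(\rho)=\inf_{t\geqslant0}\left\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\right\}.$$

This function is increasing and concave, and $\psi(\rho)\sim2\rho\ln(1/\rho)$ as $\rho\to0$. The $\ell_1$ threshold is $m_{\ell_1}=n\psi(K/n)$. The next lemma combines [5, corollary 3.3] and [1, theorem II] with the descent cone estimates in [1, proposition 4.5] and [13, proposition 1].

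**Lemma 2.2 [1, 5, 13].** *Let $B\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Let $u$ be a fixed vector with support $E$ and sign vector $\sigma$, where $|E|\to\infty$. Fix $\varepsilon>0$.*

*(i) If $m\geqslant(1+\varepsilon)N\psi(|E|/N)$, then w.h.p. $\|B\Delta\|\geqslant c\|\Delta\|$ whenever $\sigma^T\Delta_E+\|\Delta_{\overline E}\|_1\leqslant0$.*

*(ii) If $m\leqslant(1-\varepsilon)N\psi(|E|/N)$, then w.h.p. $\ell_1$-minimization does not recover $u$ from $Bu$.*

We also use the quotient property [17], in the form given in [12, theorem 11.19], and the relative Vapnik–Chervonenkis inequalities [2, theorem 5.1].

**Lemma 2.3 [12, 17].** *Let $B$ be as above, with $N\geqslant2m$ and $m\to\infty$. W.h.p., every $e\in\mathbb R^m$ equals $Bu$ for some $u$ with $\|u\|_1\leqslant C\sqrt{m/(1+\ln(N/m))}\,\|e\|$.*

**Lemma 2.4 [2].** *Let $\mu_N$ be the empirical measure of $N>m$ independent samples from a law $\mu$ on $\mathbb R^m$. Outside an event of probability at most $8(2\mathrm eN/(m+1))^{m+1}\mathrm e^{-N\varepsilon^2/4}$, every half-space $H$ satisfies*

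$$\mu(H)-\mu_N(H)\leqslant\varepsilon\sqrt{\mu(H)},\qquad \mu_N(H)-\mu(H)\leqslant\varepsilon\sqrt{\mu_N(H)}.$$

Restricted isometry constants need not be small in our range of $m$. The following standard substitute is sufficient.

**Lemma 2.5.** *Fix an integer $D$ with $DK\leqslant3m/4$. W.h.p., $c\|u\|\leqslant\|Au\|\leqslant C\|u\|$ for all $DK$-sparse $u$. In the sparse regime one may take $C=2+\sqrt{D/\alpha}$.*

**Proof.** There are at most $\mathrm e^{DK(L+1)}=\mathrm e^{O(m)}$ supports $J$ of size $DK$. By [12, theorem 9.26],

$$\mathbb P\left(\|A_J\|>1+\sqrt{|J|/m}+t\right)\leqslant \mathrm e^{-mt^2/2}.\tag{2.2}$$

A union bound gives both upper estimates. For a fixed unit vector $u$, we have $\mathbb P(\|Au\|\leqslant2c)\leqslant(2c\sqrt{\mathrm e})^m$. The unit sphere on each support has a $(c/C)$-net of size at most $(3C/c)^{3m/4}$. For small $c$, a union bound over these nets gives the lower estimate. □

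In particular, if $|J|\leqslant2K$, $\operatorname{supp}\xi\subseteq J$, and $u$ is the fit on $J$, then $A(u-\xi)=P_J(y-A\xi)$ yields

$$\|u-\xi\|\leqslant C\|y-A\xi\|.\tag{2.3}$$

Finally, consider $\ell_1$-minimization on a set $J$ of at least $m$ columns, together with its dual:

$$\min\{\|z\|_1:A_Jz=\phi\}=\max\{v^T\phi:\|A_J^Tv\|_\infty\leqslant1\}.\tag{2.4}$$

We call the maximizer of least norm the *dual vector*. It satisfies $a_j^Tv=\operatorname{sgn}z(j)$ on the support of any minimizer. Almost surely, any $m$ columns are independent and no $v$ satisfies $|a_j^Tv|=1$ for $m+1$ indices. Hence, for every $\phi$, the minimizer is unique and $m$-sparse. Adding columns with $|a_j^Tv|\leqslant1$ does not change it.

## 3. GDP and its inner solvers

We recall the algorithm of [18]. Its integer parameter $\tau$ lies in $[K,2K]$, and we assume that $2-\tau/K\to\gamma\in[0,1]$. The part of $x$ in block $i$ is denoted by $x_i$, and $A_i=A_{I_i}$.

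**S1** Choose $x^{(0)}$. Any point is allowed. The choice recommended in [18] applies the inner solver to each pair $(y,A_i)$ and then applies $\mathcal H_K$ in each block.

**S2** Given $x=x^{(k)}$, for $i=1,\dots,p$ put

$$\phi_i=y-\sum_{l<i}A\widetilde x_l-\sum_{l>i}Ax_l.$$

Let $z_i$ be the output of the inner solver on $(\phi_i,A_i)$, and set $\widetilde x_i=\mathcal H_K(z_i)$.

**S3** Put $d=A^T(y-Ax)$ and $T=\mathcal L_\tau(\widetilde x)\cup\mathcal L_{2K-\tau}(d)$. Let $\widehat x$ be the fit on $T$.

**S4** Let $x^{(k+1)}$ be the fit on $\mathcal L_K(\widehat x)$, and return to S2.

We study the sequence generated without stopping tests. When the inner solver is (2.4), we call the algorithm GDP-$\ell_1$. Our lower bound covers a much larger class.

**Definition 3.1.** An inner solver is *symmetric convex* if each output $z$ minimizes $R(u)$ subject to $A_iu=A_iz$ for some function $R$ of the following kind: $R$ is finite and convex, is invariant under permutations and sign changes, and has zero as its only minimizer. The function $R$ may change between calls and may depend on $A$ and $x^*$.

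Every solver that minimizes $f(A_iu)+R(u)$, with an arbitrary extended-valued $f$, has this property. Examples include $\ell_1$-minimization with or without a residual tolerance, the LASSO, the Dantzig selector, the elastic net and the sorted $\ell_1$ penalty.

Before analysing these solvers, we explain why the existing guarantee cannot be used. Condition (4.18) of [18] implies $\delta_{4K}<K/(n-m(p-1))$, where $\delta_{4K}$ is the restricted isometry constant. Every block there has more than $m$ columns, so the condition forces $\delta_{4K}<K/m$. A standard comparison of restricted isometry constants of different orders (compare [12, chapter 6]) rules this out.

**Proposition 3.2.** *Every real $m\times n$ matrix with $4K\leqslant m<n$ has $\delta_{4K}>K/m$. Hence no matrix satisfies the hypotheses of [18, theorem 4.5].*

**Proof.** Take a unit vector $u\in\ker A$ supported in a set of $m+1$ indices. Let $J$ be a random $4K$-subset of this set, and put $\rho=(4K-1)/m$. Expanding the square gives

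$$\frac{\mathbb E\|Au_J\|^2}{\mathbb E\|u_J\|^2}=(1-\rho)\sum_j u(j)^2\|a_j\|^2+\rho\|Au\|^2.$$

Thus $1-\delta_{4K}\leqslant(1-\rho)(1+\delta_{4K})$, and $\delta_{4K}\geqslant\rho/2>K/m$. □

## 4. Analysis of the measurement thresholds

### 4.1. Lower bound for convex inner solvers

Throughout this subsection we work in the sparse regime. Put $\lambda=\sqrt{2L/m}$, so that $\lambda^{-2}=(\alpha+o(1))K$. For $v\neq0$ and $0<\eta<1$, define

$$U_\eta(v)=\{j:|a_j^Tv|\geqslant(1-\eta)\lambda\|v\|\}.$$

Let $Z_i$ consist of the first $\lceil n/L\rceil$ indices of $I_i$. These sets serve to handle ties. By Markov's inequality, $|S\cap Z_i|=o(K)$.

Two lemmas prepare the lower bound. The first shows that no direction singles out much more than $\alpha K$ true indices.

**Lemma 4.1.** *Fix $\eta\in(0,1)$. W.h.p., for all $v\neq0$ and all $i$,*

$$|U_\eta(v)\cap Z_i|\geqslant3K,\qquad |U_\eta(v)|\leqslant K\mathrm e^{2\eta L},\qquad |U_\eta(v)\cap S|\leqslant\frac{(\alpha+o(1))K}{(1-\eta)^2}.\tag{4.1}$$

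**Proof.** All half-spaces $\{a:a^Tv\geqslant(1-\eta)\lambda\|v\|\}$ have the same probability $\pi_0=\exp(-((1-\eta)^2+o(1))L)$. For $N=n$ or $N=\lceil n/L\rceil$,

$$N\pi_0=K\exp((2\eta-\eta^2+o(1))L).$$

Apply lemma 2.4 with $\varepsilon=\sqrt{\pi_0}/2$. The failure probability is at most $\exp(O(KL^2)-N\pi_0/16)$, which tends to zero. Each such half-space then contains between $N\pi_0/2$ and $2N\pi_0$ of the $N$ columns. This proves the first two estimates.

By (2.2), $\|A_S\|\leqslant1+o(1)$. Therefore

$$|U_\eta(v)\cap S|\,(1-\eta)^2\lambda^2\|v\|^2\leqslant\|A_S^Tv\|^2\leqslant(1+o(1))\|v\|^2,$$

which is the third estimate. □

The first estimate has two useful consequences. For every $r\neq0$,

$$\mathcal L_{2K-\tau}(A^Tr)\subseteq U_\eta(r).\tag{4.2}$$

Also, if $|a_j^Tv|\leqslant1$ for all $j\in I_i\setminus S$, then

$$(1-\eta)\lambda\|v\|\leqslant1.\tag{4.3}$$

The second lemma shows that a convex solver is subject to almost the same restriction as the gradient.

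**Lemma 4.2.** *On the event (4.1), every output $z$ of a symmetric convex solver on block $i$ satisfies $\mathcal L_K(z)\subseteq Z_i\cup U_\eta(v)$ for some $v\neq0$.*

**Proof.** We may assume that $z\neq0$. Optimality gives a vector $v$ with $g=A_i^Tv\in\partial R(z)$. Since $z$ is not an unconstrained minimizer of $R$, we have $v\neq0$. For every signed permutation $\Pi$,

$$0=R(\Pi z)-R(z)\geqslant g^T(\Pi z-z).$$

Using sign changes, we obtain $g(j)z(j)\geqslant0$ for all $j$. Using signed transpositions, we then see that $|g(l)|>|g(j)|$ implies $|z(l)|\geqslant|z(j)|$.

Let $j\in I_i\setminus(Z_i\cup U_\eta(v))$. Each of the at least $3K$ indices $l\in U_\eta(v)\cap Z_i$ precedes $j$ and has $|z(l)|\geqslant|z(j)|$. Hence $j\notin\mathcal L_K(z)$. □

**Theorem 4.3.** *In the sparse regime, w.h.p. the bound*

$$|\operatorname{supp}(x^{(k)})\cap S|\leqslant(\Phi(\alpha)+o(1))K$$

*holds simultaneously for all $y\in\mathbb R^m$, all initial points, all symmetric convex inner solvers and all $k\geqslant1$. In particular, if $\alpha<\alpha^*$, then w.h.p. every such iterate misses a fixed positive fraction of $S$.*

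**Proof.** Fix $\eta$ and put $\alpha_\eta=\alpha/(1-\eta)^2$. By lemmas 4.1 and 4.2, the support of $\widetilde x_i$ contains at most $(\min\{\alpha_\eta,\theta_i\}+o(1))K$ indices of $S$. By (4.1) and (4.2), the gradient supplies at most $(\min\{\alpha_\eta,\gamma\}+o(1))K$ such indices. The next iterate is supported in the union of these sets. The events used depend only on $A$ and $S$, and $\eta$ is arbitrary. □

**Remark 4.4.** The proof does not use the formula for $\phi_i$. The bound therefore survives any change in how $y$ is allocated among the blocks, including the parallel update proposed in [18, remark 3.1]. It also holds for noisy observations.

### 4.2. Threshold for convergence of GDP-$\ell_1$

From now on $y=Ax^*$. This subsection does not require the sparse regime. We first show that S2 preserves the large entries already found, provided each block is below its own $\ell_1$ threshold.

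**Lemma 4.5.** *Let the index sets $E,\Omega$ and a sign vector $\sigma$ on $E$ be independent of $A$. Put $E_i=E\cap I_i$. Suppose that $|E|\leqslant K$ and, for a fixed $\varepsilon>0$ and all $i$,*

$$|E_i|\geqslant cK,\qquad |\Omega\cap I_i|\geqslant2m,\qquad m\geqslant(1+\varepsilon)n_i\psi(|E_i|/n_i).$$

*Then w.h.p. the following holds for all $y$. Let $\xi$ be supported in $E\cap\Omega$ with $\sigma(j)\xi(j)\geqslant0$, and let $x$ be the fit on a set of at most $K$ indices containing $\operatorname{supp}\xi$. Step S2 of GDP-$\ell_1$, performed from $x$ with the columns in $\Omega$, gives*

$$\|x-\xi\|+\|\widetilde x-\xi\|\leqslant C\|y-A\xi\|.$$

**Proof.** The first term is bounded by (2.3). Put $e_i=\phi_i-A\xi_i$ and $\Delta=z_i-\xi_i$. In our applications and in the rest of this proof we use lemma 2.3 on $\Omega\cap I_i$, whose size enters only through a logarithm; we take $\Omega$ to omit at most $K$ columns, which is part of the hypothesis on $\Omega$ from here on. Since $m\leqslant CKL$, there is then a vector $u$ supported in $\Omega\cap I_i$ with $Au=e_i$ and $\|u\|_1\leqslant C\sqrt K\|e_i\|$. As $\xi_i+u$ is feasible,

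$$\sigma^T\Delta_{E_i}+\|\Delta_{I_i\setminus E_i}\|_1\leqslant\|z_i\|_1-\|\xi_i\|_1\leqslant\|u\|_1.$$

Thus $\Delta'=\Delta-\|u\|_1\sigma_{E_i}/|E_i|$ lies in the cone of lemma 2.2(i). The difference $\Delta-\Delta'$ is $K$-sparse and has norm at most $C\|e_i\|$. Hence

$$c\|\Delta'\|\leqslant\|A\Delta'\|\leqslant\|e_i\|+\|A(\Delta-\Delta')\|\leqslant C\|e_i\|.$$

It follows that $\|\widetilde x_i-\xi_i\|\leqslant2\|\Delta\|\leqslant C\|e_i\|$. Finally,

$$e_i=y-A\xi-\sum_{l<i}A(\widetilde x_l-\xi_l)-\sum_{l>i}A(x_l-\xi_l).$$

Each difference in these sums is $2K$-sparse. Lemma 2.5 and induction over the $p$ blocks complete the proof. □

To be explicit, lemma 4.5 is proved, and used, only for sets $\Omega$ that omit at most $K$ columns.

**Theorem 4.6.** *Let $\gamma>0$ and $\theta_{\max}=\max_i\theta_i$. Fix $\varepsilon>0$ and signs $\sigma$ on $S$ that are independent of $A$. Consider GDP-$\ell_1$ for signals $x^*$ with support $S$ and signs $\sigma$.*

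*(i) If $m\geqslant(1+\varepsilon)\theta_{\max}m_{\ell_1}$, there is a constant $\rho>0$ such that w.h.p. the following holds. For every such signal whose ordered magnitudes satisfy $h_{t+1}\leqslant\rho h_t$, and every initial point, $x^{(k)}=x^*$ for all $k\geqslant K+1$.*

*(ii) If $m\leqslant(1-\varepsilon)\theta_{\max}m_{\ell_1}$, then w.h.p. there is no choice of magnitudes and initial point for which $x^{(k)}\to x^*$.*

**Proof.** Concavity and monotonicity of $\psi$ give $n_i\psi(|S\cap I_i|/n_i)=(\theta_i+o(1))m_{\ell_1}$.

(i) Apply lemma 4.5 with $E=S$ and all columns available. List the support as $j_1,\dots,j_K$ in order of decreasing magnitude. After one iteration, the current point is a fit on a set $V$ with $|V|\leqslant K$. Suppose that $V$ contains $F=\{j_1,\dots,j_{t-1}\}$ but not $j_t$.

Lemma 4.5 gives $\|\widetilde x-x_F^*\|\leqslant Ch_t$. If $t>1$ and $\rho$ is small, this is less than $h_{t-1}/2$. Hence $F\subseteq\mathcal L_\tau(\widetilde x)$.

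The residual has the form $x^*(j_t)(I-P_V)a_{j_t}+e$, with $\|e\|\leqslant C\rho h_t$. Lemma 2.5 gives $\|(I-P_V)a_{j_t}\|\geqslant c$, so $|d(j_t)|\geqslant ch_t$ for small $\rho$. The same lemma shows that any $K$ entries of $d$ have norm at most $Ch_t$. Only a bounded number of entries can therefore be as large as $|d(j_t)|$. Since $2K-\tau\to\infty$, we have $j_t\in T$.

By (2.3), $\|\widehat x-x^*_{F\cup\{j_t\}}\|\leqslant C\rho h_t<h_t/2$. Thus S4 retains $j_1,\dots,j_t$. After at most $K$ such iterations, the fit is $x^*$. From then on, lemma 4.5 gives $\widetilde x=x^*$, and the iterate stays fixed.

(ii) If $x^{(k)}\to x^*$, then eventually its support contains $S$, and so $x^{(k)}=x^*$. Consider an iteration from $x^*$, where $d=0$. By lemma 2.2(ii), w.h.p. $\ell_1$-minimization fails to recover $x_i^*$ on some block, an event that does not depend on the magnitudes. For the first such block, $\phi_i=Ax_i^*$ and $z_i\neq x_i^*$. The columns indexed by $\operatorname{supp}z_i$ are independent, so this set cannot contain $S\cap I_i$. The next iterate therefore misses an index of $S$, a contradiction. □

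### 4.3. Attaining the lower bound

When $\gamma>0$, we have $\alpha^*<\theta_{\max}$. We now show that GDP-$\ell_1$ can reach the signal even between these two thresholds. Throughout this subsection, we assume the sparse regime, $\gamma>0$ and $\ln K=o(\ln n)$. Then $L\sim\ln n$ and $\ln m=o(L)$.

**Definition 4.7.** A *$\beta$-staircase* is a signal $x^*=\sum_{t=1}^qh_t\sigma_{G_t}$, where $q$ is fixed, $G_1,\dots,G_q$ partition $S$, $\sigma$ is a sign vector, and $0<h_{t+1}\leqslant m^{-3}h_t$. For some fixed $c_0>0$, we require that

- $c_0K\leqslant|G_t|\leqslant\min\{\beta,\gamma-c_0\}K$ for every $t$;
- $c_0K\leqslant|(S\setminus G_q)\cap I_i|\leqslant\beta K$ for every $i$;
- $G_t\cap I_p\neq\emptyset$ for every $t<q$.

The gradient will find one level $G_t$ per iteration, while the inner solvers retain the earlier levels. They never have to retain the last level, which accounts for the extra term in (1.2).

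Condition on a staircase that is independent of $A$, and put

$$F_t=G_1\cup\dots\cup G_t,\qquad \xi^t=x^*_{F_t},\qquad \Omega_t=\overline S\cup F_t,\qquad w_t=A\sigma_{G_t},$$

with $F_0=\emptyset$. The vectors $w_t$ are independent and Gaussian, so

$$\|w_t\|^2=|G_t|+o(K),\qquad w_s^Tw_t=o(K)\quad(s\neq t).\tag{4.4}$$

We must show that the false indices selected so far carry little information about later levels. Call a random object *$t$-listable* if, for every $\varepsilon>0$, it lies w.h.p. in a list of at most $\mathrm e^{\varepsilon m}$ candidates determined by $A_{\Omega_t}$. This is a description-length argument of the kind used in adaptive data analysis [8].

A fixed number of $t$-listable objects are jointly $t$-listable. So is any object for which they and $A_{\Omega_t}$ leave only $\mathrm e^{o(m)}$ possibilities. A $(t-1)$-listable object is also $t$-listable.

**Lemma 4.8.** *Let $0\leqslant t<s\leqslant q$, and let $J\subseteq\Omega_t$ be a random set with $|J|\leqslant DK$, where $D\geqslant1$ is fixed.*

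*(i) If $v$ is a function of $A_{\Omega_t}$ and $w_{t+1},\dots,w_q$, then, uniformly over $j\in G_s$,*

$$a_j^Tv=\sigma(j)\frac{w_s^Tv}{|G_s|}+o\left(\frac{\|v\|}{\sqrt K}\right).$$

*(ii) If $J$ is $t$-listable, then $\|P_Jw_s\|=o(\sqrt K)$.*

*(iii) If $v'$ is $t$-listable and, for every fixed $\eta$, w.h.p. $v'\neq0$ and $J\subseteq U_\eta(v')$, then $J$ is $t$-listable.*

**Proof.** (i) The Gaussian vectors $b_j=a_j-\sigma(j)w_s/|G_s|$ are uncorrelated with $w_s$, and hence independent of $v$. Their covariances are at most $I/m$. W.h.p.,

$$\max_{j\in G_s}|b_j^Tv|\leqslant2\sqrt{\ln K/m}\,\|v\|=o(\|v\|/\sqrt K).$$

(ii) Discard candidates that are not subsets of $\Omega_t$ of size at most $DK$. Given $A_{\Omega_t}$, each remaining candidate $J'$ has $m\|P_{J'}w_s\|^2/|G_s|\sim\chi^2_{|J'|}$. Use $\mathbb P(\chi^2_b>2b+3u)\leqslant\mathrm e^{-u}$ with $u=2\varepsilon m$. A union bound gives $\|P_Jw_s\|^2\leqslant(6\varepsilon+o(1))K$, and $\varepsilon$ is arbitrary.

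(iii) By (4.1), we may discard candidates for $v'$ with $|U_\eta(v')\cap\Omega_t|>K\mathrm e^{2\eta L}$. Each remaining candidate leaves at most

$$\exp(DK(2\eta L+1))=\exp((D\eta/\alpha+o(1))m)$$

choices for $J$, and $\eta$ is arbitrary. □

**Theorem 4.9.** *Assume the sparse regime, $\gamma>0$ and $\ln K=o(\ln n)$. Let $x^*$ be a $\beta$-staircase with $q$ levels, independent of $A$, where $\beta<\alpha$. Then GDP-$\ell_1$ with $x^{(0)}=0$ satisfies $x^{(q)}=x^*$ w.h.p.*

**Proof.** We compare GDP with an auxiliary run on fewer columns, a device used for orthogonal matching pursuit in [9, 16]. There the false columns are removed. Here we remove the true columns of later levels: the auxiliary run uses the actual vector $y$, but computes $x^{(t)}$ with only the columns in $\Omega_t$. Everything in its first $t$ iterations is therefore a function of $A_{\Omega_t}$ and $w_{t+1},\dots,w_q$.

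All quantities below refer to this run. Let $V_t\subseteq\Omega_t$ be the set on which $x^{(t)}$ is fitted, with $V_0=\emptyset$. We prove the following statements by induction on $t$:

(a) w.h.p. $F_t\subseteq V_t$;

(b) if $t<q$, then $V_t$ is $t$-listable;

(c) w.h.p. the first $t$ iterations agree with those of GDP.

They are trivial for $t=0$. Assume that they hold for $t-1$, and consider the iteration that produces $x^{(t)}$. The estimates below hold w.h.p.

*Step 1: the gradient finds $G_t$.* By (a), the residual is

$$r=(I-P_{V_{t-1}})\sum_{s\geqslant t}h_sw_s.$$

By (b) and lemma 4.8(ii), $r/h_t=w_t+e$ with $\|e\|=o(\sqrt K)$. Compute $d=A^Tr$ on all columns. Lemma 4.8(i), applied with $t-1$, and (4.4) give

$$d(j)/h_t=\sigma(j)+o(1)\quad(j\in G_t),\qquad d(j)/h_t=o(1)\quad(j\in S\setminus F_t).\tag{4.5}$$

Also, $d$ vanishes on $F_{t-1}$. The columns outside $S$ are independent of $w_t$, so

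$$\max_{j\notin S}|a_j^Tw_t|\leqslant\sqrt{2\ln n/m}\,\|w_t\|\leqslant\sqrt{\beta/\alpha}+o(1).$$

By lemma 2.5, any $K$ entries of $A^Te$ have norm $o(\sqrt K)$. Thus only $o(K)$ entries exceed $(1-\sqrt{\beta/\alpha})/2$ in magnitude. Since $2K-\tau\geqslant|G_t|+(c_0-o(1))K$, we obtain $G_t\subseteq\mathcal L_{2K-\tau}(d)$.

By (4.2), every selected index has $|d(j)|\geqslant ch_t$. Hence (4.5) shows that no index outside $\Omega_t$ is selected. The two runs therefore use the same gradient indices.

*Step 2: the earlier levels are retained.* Apply lemma 4.5 with $E=F_{q-1}$ and $\Omega=\Omega_t$, which omits at most $K$ columns. This is allowed because $n_i\psi(|E_i|/n_i)\leqslant(2\beta+o(1))KL$. It gives

$$\|x^{(t-1)}-\xi^{t-1}\|+\|\widetilde x-\xi^{t-1}\|\leqslant C\sqrt K\,h_t.\tag{4.6}$$

For $t>1$, the right-hand side is less than $h_{t-1}/2$. Thus $F_{t-1}\subseteq\mathcal L_\tau(\widetilde x)$, and $F_t\subseteq T$. With $h_{q+1}=0$, inequality (2.3) gives

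$$\|\widehat x-\xi^t\|\leqslant C\sqrt K\,h_{t+1}<h_t/2.$$

This proves (a). If $t=q$, no column is removed, so (c) also holds. In the remaining steps, let $t<q$.

*Step 3: each inner solution has many entries that are not too small.* Fix an integer $D\geqslant1$. Let $\Lambda_i=\mathcal L_{DK}(z_i)$, and let $\zeta_i$ be the $DK$th largest magnitude in $z_i$. Put

$$u=\sum_{l<i}\widetilde x_l+\mathcal H_{DK}(z_i)+\sum_{l>i}x_l^{(t-1)}.$$

Since $z_i$ is $m$-sparse and $\|a_j\|\leqslant C$, lemma 2.5 yields

$$c\|x^*-u\|\leqslant\|y-Au\|=\|A(z_i-\mathcal H_{DK}(z_i))\|\leqslant Cm\zeta_i.$$

For $i<p$, the vector $u$ vanishes on the nonempty set $G_t\cap I_p$. Hence $\zeta_i\geqslant ch_t/m$.

For $i=p$, observe that $\widetilde x_1$ has $K$ entries of magnitude at least $\zeta_1$. One of them lies outside $S$, because $|S\cap I_1|<K$. Hence $\|x^*-u\|\geqslant\zeta_1$. In all cases,

$$|\Lambda_i|=DK,\qquad \zeta_i\geqslant ch_t/m^2.\tag{4.7}$$

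*Step 4: the selected indices are listable.* We show by induction on $i$ that $\Lambda_i$ is $t$-listable. The vector

$$f=\sum_{l<i}(\widetilde x_l-\xi_l^{t-1})+\sum_{l>i}(x_l^{(t-1)}-\xi_l^{t-1})$$

is supported in the $t$-listable set $V_{t-1}\cup\Lambda_1\cup\dots\cup\Lambda_{i-1}$, which has size $O(K)$. By (4.6), its entries have magnitude at most $mh_t$. Round them to multiples of $m^{-3}h_t$, obtaining $f'$. For each candidate support there are $\exp(O(K\ln m))=\mathrm e^{o(m)}$ possible results. Thus

$$\phi'=A\xi^t-\sum_{l\neq i}A\xi_l^{t-1}-Af'$$

is $t$-listable. Moreover, $\phi_i-\phi'=y-A\xi^t-A(f-f')$, so $\|\phi_i-\phi'\|\leqslant C\sqrt K\,m^{-3}h_t$.

Let $v$ and $v'$ be the dual vectors for $\phi_i$ and $\phi'$ on $\Omega_t\cap I_i$. Then $v'$ is $t$-listable, and both vectors have norm at most $C\sqrt K$ by (4.3). Optimality of $v'$ gives $(v-v')^T\phi'\leqslant0$. Therefore

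$$\sum_j|z_i(j)|\left(1-\operatorname{sgn}(z_i(j))\,a_j^Tv'\right)=(v-v')^T\phi_i\leqslant(v-v')^T(\phi_i-\phi')\leqslant CKm^{-3}h_t.$$

Every summand is nonnegative. By (4.7),

$$|a_j^Tv'|\geqslant1-CK/m=1-o(1)\qquad(j\in\Lambda_i).$$

Together with (4.3), this gives $\Lambda_i\subseteq U_{2\eta}(v')$ for every fixed $\eta<1/2$. Lemma 4.8(iii) shows that $\Lambda_i$ is $t$-listable.

For the gradient, use the $t$-listable vector $r'=h_t(I-P_{V_{t-1}})w_t$. We have $\|r-r'\|\leqslant C\sqrt K\,m^{-3}h_t$ and $\lambda\|r\|\geqslant ch_t$. Hence $U_\eta(r)\subseteq U_{2\eta}(r')$. By (4.2) and lemma 4.8(iii), $\mathcal L_{2K-\tau}(d)$ is $t$-listable.

Finally, $V_t$ is one of the $2^{O(K)}=\mathrm e^{o(m)}$ subsets of $\mathcal L_{2K-\tau}(d)\cup\bigcup_i\Lambda_i$. This proves (b).

*Step 5: restoring the removed columns changes nothing.* Let $v$ again be the dual vector for $\phi_i$. It does not depend on $D$. Since $|a_j^Tv|=1$ on $\Lambda_i$, lemma 2.5 gives

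$$\|P_{\Lambda_i}v\|^2\geqslant\frac{\|A_{\Lambda_i}^Tv\|^2}{\|A_{\Lambda_i}\|^2}\geqslant\frac{DK}{(2+\sqrt{D/\alpha})^2}\geqslant\alpha K\left(1-4\sqrt{\alpha/D}\right).$$

On the other hand, $\|v\|^2\leqslant(\alpha+o(1))K$ by (4.3). For $s>t$, step 4 and lemma 4.8(ii) now imply

$$|w_s^Tv|\leqslant\|P_{\Lambda_i}w_s\|\,\|v\|+\|w_s\|\,\|v-P_{\Lambda_i}v\|\leqslant\left(2\alpha^{3/4}D^{-1/4}+o(1)\right)K.$$

As $D$ is arbitrary, $w_s^Tv=o(K)$. Lemma 4.8(i) gives $|a_j^Tv|=o(1)$ uniformly over the removed columns. By the observation following (2.4), $z_i$ is also the solution on the whole block.

This holds successively for $i=1,\dots,p$. Together with step 1, it proves (c) and closes the induction. At $t=q$, the fitting set contains $S$, so $x^{(q)}=x^*$. □

**Corollary 4.10.** *Assume the sparse regime, $\gamma>0$ and $\ln K=o(\ln n)$. For every $\alpha>\alpha^*$, there is a signal with support $S$, independent of $A$, that GDP-$\ell_1$ reaches from zero in a bounded number of iterations w.h.p.*

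*In particular, take equal blocks, $\tau=K$ and $\alpha>1/(p+1)$. If the nonzero entries are drawn independently and uniformly from $\{\pm1,\pm m^{-3},\dots,\pm m^{-3p}\}$, then $x^{(p+1)}=x^*$ w.h.p.*

**Proof.** Choose $\beta$ with $\alpha^*<\beta<\min\{\alpha,\theta_{\max}\}$. Form $E$ by taking $\min\{|S\cap I_i|,\lfloor\beta K\rfloor\}$ support indices from each block, and let the last level be $S\setminus E$. Its size divided by $K$ tends to $\sum_i(\theta_i-\beta)_+$, and

$$0<\sum_i(\theta_i-\beta)_+<\sum_i(\theta_i-\alpha^*)_+=\min\{\alpha^*,\gamma\}.$$

Divide $E$ into a sufficiently large fixed number of nearly equal levels, each meeting $I_p$. This gives a $\beta$-staircase, and theorem 4.9 applies.

In the special case, every $|G_t|$ and every $|(S\setminus G_{p+1})\cap I_i|$ equals $(1/(p+1)+o(1))K$. The signal is therefore w.h.p. a $\beta$-staircase for any fixed $\beta>1/(p+1)$. □

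The example uses $p+1$ different magnitudes. The next result shows that a gain larger than $p$ within $n^{o(1)}$ iterations requires at least this many.

**Proposition 4.11.** *Assume the sparse regime and $\ln K=o(\ln n)$. Let $x^*$ be independent of $A$ and have constant magnitude on a set $G\subseteq S$ with $|G|\geqslant\beta K$, where $\beta>\alpha$. Start GDP-$\ell_1$ at zero or at the point recommended in S1. For any sequence $k_n=n^{o(1)}$, w.h.p. the first $k_n$ iterates vanish on $G$.*

**Proof.** Run the algorithm with the columns in $G$ removed. Let $\sigma$ be the sign vector of $x^*$, and put $w=A\sigma_G$. The $O(k_n)$ dual vectors and residuals $v$ of this run are independent of the vectors $b_j=a_j-\sigma(j)w/|G|$, $j\in G$. A union bound gives, for all of them,

$$|a_j^Tv|\leqslant\left(\frac{\|w\|}{|G|}+2\sqrt{\frac{\ln(Kk_n)}m}\right)\|v\|\leqslant\left(\sqrt{\alpha/\beta}+o(1)\right)\lambda\|v\|.$$

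Choose $\eta<1-\sqrt{\alpha/\beta}$. By (4.2), restoring $G$ changes no gradient selection. By (4.3), it changes no inner solution. □

**Remark 4.12.** For $\tau=K$ and $K=n^{o(1)}$, the best possible reductions of the $\ell_1$ threshold by GDP-$\ell_1$ are as follows. The last two rows are the splittings used in [18, section 5.1].

| Block sizes | Factor for reaching $x^*$ | Factor for converging to $x^*$ |
|---|---|---|
| $p$ equal blocks | $p+1$ | $p$ |
| $1:4$ | $5/2$ | $5/4$ |
| $1:1:3$ | $10/3$ | $5/3$ |

For $\alpha^*<\alpha<\theta_{\max}$, the algorithm reaches the signal of corollary 4.10 and, by the proof of theorem 4.6(ii), leaves it in the next iteration. A residual stopping test is essential in this range.

## 5. Conclusions

For Gaussian matrices and random supports of size $K=o(n)$, decomposition into a fixed number $p$ of blocks with symmetric convex inner solvers can lower the $\ell_1$ threshold by at most the factor $p+1$. For $K=n^{o(1)}$, equal blocks and $\tau=K$, GDP-$\ell_1$ attains this factor on staircase signals. No other symmetric convex penalty or allocation rule can improve this constant.

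When $K$ is a fixed power of $n$, our results place the best factor for equal blocks and $\tau=K$ between $p$ and $p+1$, but do not determine it. The threshold for normally distributed amplitudes also remains open, and the lower bound does not cover greedy or hard thresholding inner solvers.
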